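# Choosing a level set and a bandwidth for a sample of densities: a sharp oracle inequality and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Delicado and Vieu choose the level set used to depict a sample of densities by cross-validating a functional kernel regression, and state that the ratio of the selected error to the best error tends to one. We give a finite sample version of this property, for a modified criterion, which allows other levels to carry information that the best one misses. We assume bounded responses, a margin condition, Hölder and small ball conditions at the best level, and usual kernel and variance conditions. The oracle inequality has leading constant tending to one. No selector can improve the order of its remainder uniformly over the model, except possibly by a logarithmic factor in one regime. Along a sequence of laws in this model, ordinary cross-validation with the uniform kernel has a ratio bounded away from one, while the new ratio tends to one. We also obtain rates for the level, and strong consistency under a second moment when the best level is a well separated minimiser lying on the grid.

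**Keywords** Cross-validation; Function on Function Regression; Minimax Lower Bound; Optimal Level Set; Oracle Inequality.

## 1 Introduction

A sample of bivariate densities can be displayed by drawing one level set $C_\alpha$ per density, with a common probability content $\alpha$. Delicado and Vieu [5] regress each transformed density $g$ on its own level set, and select $\alpha$ together with a bandwidth $h$ by leave-one-out cross-validation. Their Theorem 1 states that the error of the selected pair, divided by the smallest error on the grid, tends to one. Their Corollary 2 states that the selected level converges in probability to the best level $\alpha_0$. Neither result gives a rate.

This problem differs from bandwidth choice because changing $\alpha$ changes the covariate. Cross-validation measures the distance from an estimate to $g$, whereas the error is its distance to $E(g\mid C_{\alpha_0})$. The cross term between the two is centred if the other level sets cannot predict the residual at $\alpha_0$. Since all level sets are computed from the response, there is little reason to expect this. Existing optimality results for cross-validation concern a fixed covariate [2, 10, 15] or the prediction risk [7], and do not control this term.

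The purpose of this paper is to determine when the ratio property can be attained without such centring. Let $N$ be the sample size, $\beta$ the Hölder exponent, $\gamma\in(0,1]$ the margin exponent, and suppose that balls of radius $t$ have probability at least $c_1t^d$. Under the conditions listed in the abstract, our selector satisfies, with high probability,
$$\sqrt{Err(\hat h,\hat\alpha)}\le(1+o(1))\min_{h,\alpha}\sqrt{Err(h,\alpha)}+C\sqrt{Nr_N^\gamma},$$
where
$$r_N=N^{-2\beta/d}+\Big(\frac{\sqrt{\log N}}{N}\Big)^{\frac{4\beta}{4\beta+d}}+\Big(\frac{\log N}{N}\Big)^{\frac1{2-\gamma}}.\tag{1.1}$$
For $\gamma=1$, this is smaller by a power of $N$ than the usual regression rate $N^{-2\beta/(2\beta+d)}$. The ratio therefore tends to one when the best error has its usual order. The remainder is optimal for $d\le4\beta$, and optimal up to a logarithmic factor for $d>4\beta$. We also find the optimal remainder for exponentially small ball probabilities.

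The method first finds a pilot level faster than the regression can be estimated. It then validates each fit against the response of a *different* density whose pilot level set is similar. Several ingredients are borrowed. Residual variances are estimated from near replicates in [6, 12, 16], and matched responses are used for validation in treatment effect problems in [17]. Our blocks come from the greedy rule of [13], and the margin condition is of the type used in [19]. Rates like the middle term of (1.1) occur in testing and variable selection [4, 11]. The lower bound uses the random signs of [11] and moment matching as in [20]; see [1] for moment matching in variance estimation under rough designs.

Section 2 describes the procedure and Section 3 discusses its limits. The statements are given in Appendices A and B, and the proofs in Appendix C.

## 2 Data-driven level and bandwidth

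### 2.1 Some notation

Let $f,f_1,\dots,f_N$ be i.i.d. random densities on $\mathbb R^2$, and let $g=\phi(f)\in L^2(\mathbb R^2)$ for a known map $\phi$. The level sets of $f$ and $f_i$ with content $\alpha$ are $C_\alpha$ and $C_{\alpha,i}$. They lie in the separable space of sets of finite area, where the distance $d_\lambda$ is the area of the symmetric difference. Candidates $\theta=(h,\alpha)$ range over a finite deterministic set $\Theta_N=H_N\times\mathcal A_N$. Put
$$R_\alpha(c)=E(g\mid C_\alpha=c),\qquad\sigma^2(\alpha)=E\|g-R_\alpha(C_\alpha)\|^2,$$
and let $\alpha_0$ minimise $\sigma^2$ on $\mathcal A_N$. With $0/0=0$, the kernel estimate and its error are
$$\hat R_\theta(c)=\frac{\sum_jg_jK(d_\lambda(C_{\alpha,j},c)/h)}{\sum_jK(d_\lambda(C_{\alpha,j},c)/h)},\qquad Err(\theta)=\sum_{i=1}^N\|R_{\alpha_0}(C_{\alpha_0,i})-\hat R_\theta(C_{\alpha,i})\|^2.$$
Let $(h_1,\alpha_1)$ minimise $Err$. In [5] the target is written $R$, without a level. We read it as $R_{\alpha_0}(C_{\alpha_0,i})$, the centring used in display (D.1) of that paper, and take the weight function equal to one.

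The procedure uses bounds $\|g\|\le b$ and $\operatorname{card}\Theta_N\le N^\tau$. We write $L=(2\tau+5)\log N$.

### 2.2 A pilot level

Fix $\alpha$ and $k\in\{2,\dots,N\}$. Let $\rho_i$ be the smallest radius of a closed ball around $C_{\alpha,i}$ containing at least $k$ sample sets, counting $C_{\alpha,i}$ itself. Scan the indices by increasing $\rho_i$. Declare $i$ a centre if its distance to every earlier centre exceeds $2\rho_i$. Then assign each $i$ to its nearest centre $c(i)$. All ties are broken by index.

This partitions the sample into blocks $G$, of sizes $n_G\ge k$ by Lemma 7. For $u=(u_1,\dots,u_N)$ with block means $\bar u_G$, put
$$Q_{\alpha,k}(u)=\frac1N\sum_G\frac{n_G}{n_G-1}\sum_{i\in G}\|u_i-\bar u_G\|^2 .$$
The pilot is
$$(\tilde\alpha,\tilde k)=\arg\min_{\alpha,k}\{Q_{\alpha,k}(g)+\operatorname{pen}(k)\},\qquad\operatorname{pen}(k)=56\,b^2\sqrt{\frac L{Nk}}.\tag{2.1}$$
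A prediction from $k$ neighbours pays a variance of order $1/k$. Criterion (2.1) pays only $\sqrt{L/(Nk)}$, so it can use smaller and less biased neighbourhoods.

### 2.3 Matched cross-validation

Let $\pi$ be the permutation that shifts the indices cyclically inside each block of $(\tilde\alpha,\tilde k)$. Draw fold labels $v(1),\dots,v(N)$ uniformly from $\{1,\dots,V\}$, independently of each other and of the data. Let $\hat R_\theta^{-v}$ be the kernel estimate computed without fold $v$. We select
$$(\hat h,\hat\alpha)=\arg\min_{\theta\in\Theta_N}\sum_{i=1}^N\big\|g_{\pi(i)}-\hat R_\theta^{-v(\pi(i))}(C_{\alpha,i})\big\|^2.\tag{2.2}$$
The borrowed response $g_{\pi(i)}$ has nearly the required conditional mean. Given the pilot level sets, its noise is independent of the other level sets of $f_i$. With $V=\lceil\log^2N\rceil$, the procedure needs no knowledge of $\beta$, $d$ or $\gamma$.

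## 3 What about other selectors?

The criterion of [5] is
$$\mathrm{CV}(\theta)=\sum_i\|g_i-\hat R_\theta^{-i}(C_{\alpha,i})\|^2,$$
where only observation $i$ is left out. It can prefer a less informative level because the regression on that level is easier to estimate. Proposition 6 shows that this can spoil both the ratio and the rate for the level. The laws in that proposition depend on $N$. It thus excludes an analogue of our Theorem 1 for CV, but does not contradict a limit statement about one fixed law.

Theorem 5 concerns all selectors. It shows that a remainder is unavoidable and gives its order, up to the logarithmic gap mentioned above. For exponentially small ball probabilities and $\gamma=1$, that order is the usual logarithmic regression rate [8]. The gain over the regression rate is therefore specific to the fractal case.

## 4 Conclusions

Matching turns the ratio property into a finite sample inequality that tolerates information in the other level sets. Its cost is the margin condition (H2), which is weaker than the centring needed in the usual cross-validation argument. The rates are proved for bounded responses, which is more restrictive than the moment condition of [5]; consistency needs only a second moment. The logarithmic gap for fractal dimension $d>4\beta$ remains open, and the constant in (2.1) has not been optimised.

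## A Asymptotic theory for the procedure in Section 2

### Main theoretical results

The regret of a level and its distance to the best level are
$$\Delta(\alpha)=\sigma^2(\alpha)-\sigma^2(\alpha_0),\qquad D(\alpha)=E\|R_\alpha(C_\alpha)-R_{\alpha_0}(C_{\alpha_0})\|^2.$$
Conditions (H1)–(H5) and the rate $r_N$ are given below. Constants $C,c>0$, and the meaning of "$N$ large", depend only on the constants in these conditions.

**Theorem 1** *Under (H1)–(H5) with $\gamma>0$, for $N$ large and with probability at least $1-CN^{-3}$,*
$$\sqrt{Err(\hat h,\hat\alpha)}\le\Big(1+C\sqrt{L/V}\Big)\sqrt{Err(h_1,\alpha_1)}+C\sqrt{Nr_N^\gamma}.\tag{A.1}$$
*In particular, $Err(\hat h,\hat\alpha)/Err(h_1,\alpha_1)\to1$ almost surely on the event that $Err(h_1,\alpha_1)/(Nr_N^\gamma)\to\infty$.*

The proof uses an inequality for the pilot that requires neither smoothness nor small ball conditions. Put $m_\alpha=(R_\alpha(C_{\alpha,i}))_{i\le N}$ and $B(\alpha,k)=Q_{\alpha,k}(m_\alpha)$.

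**Theorem 2** *Under (H1) and (H2), with probability at least $1-CN^{-3}$,*
$$\Delta(\tilde\alpha)+B(\tilde\alpha,\tilde k)\le\min_{\alpha,k}\{3\Delta(\alpha)+3B(\alpha,k)+4\operatorname{pen}(k)\}+Cs_N,$$
*where $s_N=(\kappa b^2L/N)^{1/(2-\gamma)}+b^2L/N$ and $C$ is a numerical constant.*

**Corollary 3** *Under (H1)–(H3), for $N$ large, $\Delta(\tilde\alpha)+B(\tilde\alpha,\tilde k)\le Cr_N$ with probability at least $1-CN^{-3}$. If also $\Delta(\alpha)\ge c|\alpha-\alpha_0|^2$, then $|\tilde\alpha-\alpha_0|=O(\sqrt{r_N})$ almost surely.*

**Corollary 4** *Fix a law with $E\|g\|^2<\infty$, and let $\operatorname{card}\mathcal A_N\le N^\tau$. Suppose that one of the following holds:*

- *a minimiser of $\sigma^2$ on $(0,1)$ belongs to $\mathcal A_N$ for all large $N$;*
- *the grids become dense in $(0,1)$ and $\alpha\mapsto C_\alpha$ is continuous in probability.*

*Compute (2.1) with $b=\log N$ from the responses $g_i1\{\|g_i\|\le b\}$. Then $\sigma^2(\tilde\alpha)\to\inf_{(0,1)}\sigma^2$ almost surely. Hence $\tilde\alpha\to\alpha_*$ almost surely if $\inf_{|\alpha-\alpha_*|>\epsilon}\sigma^2(\alpha)>\sigma^2(\alpha_*)$ for every $\epsilon>0$.*

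Corollary 4 allows any measurable regression operator. Partitions have a similar advantage over nearest neighbours for regression in metric spaces; see [9].

### Commented assumptions

- **(H1)** *Response and grid.* $\|g\|\le b$ and $\operatorname{card}\Theta_N\le N^\tau$.

- **(H2)** *Margin.* For some $\gamma\in[0,1]$, $D(\alpha)\le\kappa\Delta(\alpha)^\gamma$ on $\mathcal A_N$.

- **(H3)** *Best level.* For some $\beta\in(0,1]$, all $c,c'$ in the support of $C_{\alpha_0}$ and all $t\in(0,1]$,
$$\|R_{\alpha_0}(c)-R_{\alpha_0}(c')\|\le A\,d_\lambda(c,c')^\beta,\qquad P(d_\lambda(C_{\alpha_0},c)\le t)\ge F(t).$$
In the *fractal case*, $F(t)=c_1t^d$ and $r_N$ is given by (1.1). In the *exponential case*, $F(t)=c_1\exp(-t^{-d})$ and $r_N=(\log N)^{-2\beta/d}$.

- **(H4)** *Parameters of the estimate.* $0\le K\le1_{[0,1]}$ on $[0,\infty)$, and $\log^2N\le V\le Nr_N^\gamma/L$. For each $\theta$ there is $F_\theta\ge VL/N$ such that, for $c$ in the support of $C_\alpha$,
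$$c_2F_\theta\le EK(d_\lambda(C_\alpha,c)/h)\le P(d_\lambda(C_\alpha,c)\le h)\le F_\theta .$$

- **(H5)** *Variance.* $E(\|g-R_\alpha(C_\alpha)\|^2\mid C_\alpha)\ge c_3>0$ for $\alpha\in\mathcal A_N$.

Conditions (H3)–(H5) correspond to the smoothness, small ball, kernel and variance conditions of [5], with smoothness required at one level only. The bound in (H1) holds for uniformly bounded densities when $\phi$ is the identity.

Condition (H2) always holds with $\gamma=0$ and $\kappa=4b^2$. It holds with $\gamma=1$ at a regular minimum, where $\Delta(\alpha)\ge c|\alpha-\alpha_0|^2$ and $D(\alpha)\le C|\alpha-\alpha_0|^2$. It also holds, with $D=\Delta$, under the centring condition $E(g\mid C_\alpha,C_{\alpha_0})=R_{\alpha_0}(C_{\alpha_0})$.

## B Asymptotic theory for Section 3

In this section $\phi$ is the identity, $K=1_{[0,1]}$ and $V=\lceil\log^2N\rceil$. We fix $b=5$, $A=3$, $\kappa=21$, $c_1=c_2=1/4$ and $c_3=1/2$. In the fractal case with $d>4\beta$, put $\underline r_N=(N\log N)^{-2\beta/d}$. In all other cases put $\underline r_N=r_N$.

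**Theorem 5** *Fix $\beta,\gamma\in(0,1]$, $d,\tau>0$ and either case of (H3). Let $\mathcal A_N$ consist of any $\lfloor N^\tau\rfloor$ levels in $[1/4,1)$. There are bandwidths $h_N\to0$ such that the following holds with $H_N=\{h_N\}$ and $N$ large. For every possibly randomised selector $(\check h,\check\alpha)\in\Theta_N$, there is a law satisfying (H1)–(H5) under which, with probability at least $1/3$,*
$$\sqrt{Err(\check h,\check\alpha)}\ge\tfrac32\sqrt{Err(h_1,\alpha_1)}+c\sqrt{N\underline r_N^\gamma}\qquad\text{and}\qquad\Delta(\check\alpha)\ge c\,\underline r_N .$$
*The same family of laws gives these bounds for every finite $H_N\subset(0,1)$ containing $h_N$.*

**Proposition 6** *Fix $\beta\in(0,1]$ and $d,\tau>0$. There are grids and laws, depending on $N$ and satisfying (H1)–(H5) in the fractal case with $\gamma=1$, for which the following holds. With probability tending to one, $Err(h_1,\alpha_1)\asymp N^{d/(2\beta+d)}$ and the minimiser of CV satisfies*
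$$\frac{Err(h_{\rm CV},\alpha_{\rm CV})}{Err(h_1,\alpha_1)}\ge\frac65,\qquad\Delta(\alpha_{\rm CV})\ge cN^{-2\beta/(2\beta+d)}.$$
*For the selector (2.2), the ratio tends to one in probability.*

## C Proofs

Write $\|u\|_N^2=N^{-1}\sum_i\|u_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_N$. Put $e(\theta)=\sqrt{Err(\theta)/N}$ and $\varepsilon_{\alpha,i}=g_i-m_{\alpha,i}$.

We use the following inequalities for independent variables $U_i$ in a separable Hilbert space. In (I1)–(I3) the variables are centred. Each bound holds with probability at least $1-4e^{-x}$, for $x\ge1$.

- **(I1)** If $\|U_i\|\le a_i$, then $\|\sum U_i\|\le(2x\sum a_i^2)^{1/2}$. This holds for all $x>0$, with probability at least $1-2e^{-x}$ [14, Theorem 3.5].
- **(I2)** If $\|U_i\|\le a$ and $\sum E\|U_i\|^2\le w$, then $\|\sum U_i\|\le\sqrt{2wx}+ax$ [14, Theorem 3.4].
- **(I3)** If the $U_i$ are real and $\sum E|U_i|^p\le p!\,wa^{p-2}/2$ for all integers $p\ge2$, then $|\sum U_i|\le\sqrt{2wx}+ax$ [3, Theorem 2.10].
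- **(I4)** If $\|U_i\|\le a$ and $\Phi\ge0$ is convex and 1-Lipschitz for the product Hilbert norm, then $\Phi(U)\ge(E\Phi(U)^2)^{1/2}-Ca\sqrt x$. This is the standard consequence of the convex distance inequality [18, Theorem 4.1.1].

### Two lemmas

**Lemma 7** *Every block has at least $k$ elements, and $d_\lambda(C_{\alpha,i},C_{\alpha,c(i)})\le2\rho_i$. Moreover*
$$Q_{\alpha,k}(u)\le2\|u\|_N^2,\qquad Q_{\alpha,k}(u)\le\frac2N\sum_i\|u_i-u_{c(i)}\|^2.$$

*Proof.* An index that is not a centre lies within $2\rho_i$ of a centre. Two centres $c,c'$ are more than $2\max(\rho_c,\rho_{c'})$ apart. Hence all indices within $\rho_c$ of $c$ are assigned to $c$, and there are at least $k$ of them. The last two bounds hold because $n_G/(n_G-1)\le2$ and the mean minimises the sum of squared distances. ∎

**Lemma 8** *Let $\varepsilon_i$ be independent and centred, with $\|\varepsilon_i\|\le2b$. Let $Q$ be the quadratic form of Section 2.2 for a fixed partition into $q$ blocks of size at least two. With probability at least $1-4e^{-L}$,*
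$$\big|Q(\varepsilon)-\|\varepsilon\|_N^2\big|\le b^2\big(56\sqrt{qL}+16L\big)/N.$$

*Proof.* Expanding the squares gives $Q(\varepsilon)=\|\varepsilon\|_N^2-N^{-1}\sum_GU_G$, where
$$U_G=\frac1{n_G-1}\sum_{i\ne j\in G}\langle\varepsilon_i,\varepsilon_j\rangle .$$
The $U_G$ are independent and centred. With $W_G=\|\sum_{i\in G}\varepsilon_i\|^2/n_G$, we have $|U_G|\le2\max(W_G,4b^2)$. By (I1), $P(W_G>t)\le2e^{-t/(8b^2)}$, so $E|U_G|^p\le3\,p!\,(16b^2)^p$. Apply (I3) with $a=16b^2$ and $w=6qa^2$. ∎

### Proof of Theorem 2

Fix $(\alpha,k)$ and abbreviate $Q=Q_{\alpha,k}$, $B=B(\alpha,k)$ and $\Delta=\Delta(\alpha)$. Given $(C_{\alpha,i})_i$, the blocks are fixed and the $\varepsilon_{\alpha,i}$ are independent and centred. In terms of the bilinear form of $Q$,
$$Q(g)=B+2Q(m_\alpha,\varepsilon_\alpha)+Q(\varepsilon_\alpha).$$
Each of the next three bounds fails with probability at most $4e^{-L}$.

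First, there are at most $N/k$ blocks, so Lemma 8 gives
$$\big|Q(\varepsilon_\alpha)-\|\varepsilon_\alpha\|_N^2\big|\le\operatorname{pen}(k)+16b^2L/N.$$

Second, $Q(m_\alpha,\varepsilon_\alpha)=\langle a,\varepsilon_\alpha\rangle_N$, where $a_i=\frac{n_G}{n_G-1}(m_{\alpha,i}-\bar m_{\alpha,G})$ and $\|a\|_N^2\le2B$. By (I1),
$$2|Q(m_\alpha,\varepsilon_\alpha)|\le8b\sqrt{BL/N}\le B/2+32b^2L/N.$$

Third, unconditionally, the variables
$$\|\varepsilon_{\alpha,i}\|^2-\|\varepsilon_{\alpha_0,i}\|^2=\langle m_{\alpha_0,i}-m_{\alpha,i},\,\varepsilon_{\alpha,i}+\varepsilon_{\alpha_0,i}\rangle$$
are i.i.d. and bounded by $4b^2$. They have mean $\Delta$ and variance at most $16b^2D(\alpha)$. By (I2), (H2) and Young's inequality,
$$\big|\|\varepsilon_\alpha\|_N^2-\|\varepsilon_{\alpha_0}\|_N^2-\Delta\big|\le C\sqrt{\kappa b^2\Delta^\gamma L/N}+Cb^2L/N\le\Delta/2+Cs_N.$$

A union bound over at most $N^{\tau+1}$ pairs gives, simultaneously,
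$$\tfrac12(\Delta+B)-Cs_N\le Q(g)+\operatorname{pen}(k)-\|\varepsilon_{\alpha_0}\|_N^2\le\tfrac32(\Delta+B)+2\operatorname{pen}(k)+Cs_N.$$
Use the left inequality at $(\tilde\alpha,\tilde k)$ and the right one at any competitor. ∎

### Proof of Corollary 3

Since $s_N\le Cr_N$, it suffices to find $k$ with $B(\alpha_0,k)+\operatorname{pen}(k)\le Cr_N$.

Suppose that $NF(t)\ge8L$, and take $k=\lfloor NF(t)/2\rfloor$. By Chernoff's bound, all $\rho_i\le t$ with probability at least $1-Ne^{-L}$. Lemma 7 then gives
$$B(\alpha_0,k)+\operatorname{pen}(k)\le Ct^{2\beta}+\frac{C\sqrt L}{N\sqrt{F(t)}}.$$
In the exponential case take $t=(2/\log N)^{1/d}$. In the fractal case with $d<4\beta$ take $t=t_*:=(L/N^2)^{1/(4\beta+d)}$.

Now consider the fractal case with $d\ge4\beta$. For $t\le1$, a maximal subset of the support with mutual distances above $2t$ has at most $1/F(t)$ points. The balls of radius $2t$ around these points cover the support. Each contains fewer than $k$ indices with $\rho_i>4t$. By Lemma 7, (H1) and (H3),
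$$B(\alpha_0,k)\le\frac CN\sum_i\min(1,\rho_i/4)^{2\beta}\le C\int_0^1\min\Big(1,\frac k{Nc_1t^d}\Big)t^{2\beta-1}dt\le C(k/N)^{2\beta/d}.$$
Take $k=\max(2,\lceil Nt_*^d\rceil)$, for which $\operatorname{pen}(k)\le Ct_*^{2\beta}$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

### Proof of Theorem 1

Define the vectors
$$T_i=m_{\tilde\alpha,\pi(i)},\qquad S_{\theta,i}=\hat R_\theta^{-v(\pi(i))}(C_{\alpha,i}),$$
and put $e^\times(\theta)=\|S_\theta-m_{\alpha_0}\|_N$. We exclude at most $CN^{2\tau+2}$ events of probability at most $4e^{-L}$, together with the exceptional event of Corollary 3.

*Step 1: the borrowed means are close to the target.* By (I2), $\|m_\alpha-m_{\alpha_0}\|_N^2\le2D(\alpha)+CL/N$ for all $\alpha$. Since $\pi$ permutes each block, $\|T-m_{\tilde\alpha}\|_N\le2B(\tilde\alpha,\tilde k)^{1/2}$. Corollary 3 and (H2) give
$$\|T-m_{\alpha_0}\|_N\le Cr_N^{\gamma/2}.\tag{C.1}$$

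*Step 2: the borrowed noise is centred.* Replace the pilot by a deterministic pair $(\alpha',k)$, and fix $\theta$. Condition on the folds and on $(C_{\alpha',i})_i$. This fixes $\pi$, which has no fixed point. Colour the indices with three colours so that $i$ and $\pi(i)$ always have different colours.

Let $I$ be the set of indices with a given fold and a given colour. Condition further on the $f_l$ with $l\notin I$. For $j\in I$, the index $i=\pi^{-1}(j)$ lies outside $I$, and $\hat R_\theta^{-v(j)}$ uses no observation from $I$. Thus $u_j=S_{\theta,i}-T_i$ is fixed, while the $\varepsilon_{\alpha',j}$, $j\in I$, are independent and centred. By (I1),
$$\Big|\sum_{j\in I}\langle\varepsilon_{\alpha',j},u_j\rangle\Big|\le2b\Big(2L\sum_{j\in I}\|u_j\|^2\Big)^{1/2}.$$
Sum over the $3V$ sets $I$ and apply the Cauchy–Schwarz inequality. After a union bound over $(\alpha',k,\theta)$, the result applies to the actual pilot. Writing $g_\pi=(g_{\pi(i)})_i$ and $s=2b\sqrt{6VL/N}$, we obtain
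$$|\langle g_\pi-T,S_\theta-T\rangle_N|\le s\|S_\theta-T\|_N\quad\text{for all }\theta.$$

Let $\hat\theta=(\hat h,\hat\alpha)$, $x=\|S_{\hat\theta}-T\|_N$ and $y=\|S_\theta-T\|_N$. Definition (2.2) gives $x^2\le y^2+2s(x+y)$, so $x\le y+2s$. By (C.1) and the upper bound on $V$,
$$e^\times(\hat\theta)\le\min_\theta e^\times(\theta)+Cr_N^{\gamma/2}.\tag{C.2}$$

*Step 3: a lower bound on the error.* Fix $\theta$ and write $\hat R_\theta(C_{\alpha,i})=\sum_jw_{ij}g_j$. By (H4) and Chernoff's bounds, every kernel denominator is at least $c_2NF_\theta/4$, and every sample set has at most $3NF_\theta$ sample sets within distance $h$. Therefore
$$\max_{i,j}w_{ij}\le\frac C{NF_\theta},\qquad\sum_{j\ne i}w_{ij}^2\ge\frac c{NF_\theta},\qquad\sum_iw_{ij}\le C.$$
The rows sum to one, so Schur's test bounds the operator norm of $(w_{ij})$ by $C$.

Given $(C_{\alpha,i})_i$, the pairs $(g_j,m_{\alpha_0,j})$ are independent and bounded, and $\sqrt{Err(\theta)}$ is a convex $C$-Lipschitz function of them. By (H5), its conditional second moment is at least $c_3\sum_i\sum_{j\ne i}w_{ij}^2\ge c/F_\theta$. Hence (I4) gives
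$$(NF_\theta)^{-1/2}\le C\big(e(\theta)+\sqrt{L/N}\big).\tag{C.3}$$

*Step 4: restoring the deleted fold.* Condition on the data and fix $\theta,i,v$. Put $I_j=1\{v(j)=v\}$ and $z_j=w_{ij}(g_j-\hat R_\theta(C_{\alpha,i}))$. Since $\sum_jz_j=0$,
$$\hat R_\theta^{-v}(C_{\alpha,i})-\hat R_\theta(C_{\alpha,i})=-\frac{\sum_j(I_j-1/V)z_j}{1-\sum_jI_jw_{ij}}$$
whenever the denominator is positive. By (I2) and $NF_\theta\ge VL$, both the norm of the numerator and $|\sum_jI_jw_{ij}-1/V|$ are at most $C\sqrt{L/(VNF_\theta)}$. In particular, the denominator is at least $1/2$. With (C.3), this gives
$$|e^\times(\theta)-e(\theta)|\le C\sqrt{L/V}\,\big(e(\theta)+\sqrt{L/N}\big)\quad\text{for all }\theta.$$
Insert this into (C.2). Since $L/V\to0$, rearranging proves (A.1). The last assertion follows from the Borel–Cantelli lemma. ∎

### Proof of Corollary 4

Let $\sigma_*^2=\inf\sigma^2$ and fix $\epsilon>0$. Bounded Lipschitz maps are dense among square integrable Hilbert-valued maps on a separable metric probability space. We can therefore choose a level $\alpha$, levels $\alpha_N\in\mathcal A_N$ and a bounded Lipschitz map $\Psi$ such that $C_{\alpha_N}\to C_\alpha$ in probability and
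$$E\|g-\Psi(C_\alpha)\|^2<\sigma_*^2+\epsilon.$$
Truncation changes every $\sigma(\alpha')$ by at most $(E\|g\|^21\{\|g\|>b\})^{1/2}\to0$, so we may work with the truncated responses. For large $N$, Pythagoras' identity gives
$$\sigma^2(\alpha_N)\le\sigma_*^2+\epsilon,\qquad\Delta(\alpha_N)\le2\epsilon,\qquad E\|R_{\alpha_N}(C_{\alpha_N})-\Psi(C_{\alpha_N})\|^2\le2\epsilon.$$
Put $\psi=(\Psi(C_{\alpha_N,i}))_i$. Lemma 7 yields
$$B(\alpha_N,2)\le4\|m_{\alpha_N}-\psi\|_N^2+2Q_{\alpha_N,2}(\psi).$$
By Hoeffding's inequality, the first term is at most $12\epsilon$ eventually, almost surely.

For the second term, fix $t>0$. Finitely many balls of radius $t/4$ contain $C_\alpha$ with probability above $1-t$. The concentric balls of radius $t/2$ therefore contain all but $3tN$ of the $C_{\alpha_N,i}$ eventually, almost surely. Each contains at most one index with $\rho_i>t$. Lemma 7 gives $\limsup Q_{\alpha_N,2}(\psi)\le C_\Psi(t^2+t)$, and $t$ is arbitrary.

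Apply Theorem 2 with $\gamma=0$ and $\kappa=4b^2$. Both $\operatorname{pen}(2)$ and $s_N$ tend to zero, so $\limsup\sigma^2(\tilde\alpha)\le\sigma_*^2+C\epsilon$ almost surely. ∎

### A family of random densities

*Geometry.* Let $q$ be a power of two, and define $n$ by $2^n=4q$. For $\ell\le n$, put $t_\ell=2^{-(\ell-1)/d}$ in the fractal case and $t_\ell=\ell^{-1/d}$ in the exponential case. Put $t_{n+1}=0$.

To each binary word of length $\ell\in\{1,\dots,n\}$ attach a rectangle of area $(t_\ell-t_{\ell+1})/2$, all rectangles being disjoint. For $x\in\{-1,1\}^n$, let $S(x)$ be the union of the rectangles attached to the prefixes of $x$. Then $S(x)$ has area $1/2$, and $d_\lambda(S(x),S(x'))=t_\ell$ when $x,x'$ first differ at position $\ell$.

Given levels $1/4\le\alpha^1<\dots<\alpha^M<1$, take $M$ disjoint copies $\Omega_a$ of this system of rectangles, with sets $S_a(x)$. For $Y\in\{-1,1\}$ and words $X_1,\dots,X_M$, define $f$ to equal:

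- $11+10Y$ and $11-10Y$ on two further rectangles, each of area $1/200$;
- $y_a+\zeta1_{S_a(X_a)}$ on $\Omega_a$;
- $y_a'$ on a filler rectangle, for $a=1,\dots,M+1$;
- zero elsewhere.

Here $1>y_1'>y_1>y_2'>\dots>y_M>y_{M+1}'>0$. Take the $y_a$ and $\zeta>0$ small enough. The filler areas can then be chosen, independently of $(Y,X_1,\dots,X_M)$, so that $\int f=1$ and $\{f>y_a\}$ has content $\alpha^a$. Thus $C_{\alpha^a}$ is the union of a fixed set and $S_a(X_a)$. Also $\|f\|^2\le21$.

Up to a term that vanishes with $\zeta$, $f$ is a fixed function plus $Y$ times a unit vector. For each $N$ we use finitely many laws, each with finite support, and the required inequalities hold with slack. We may therefore compute with the scalar response $Y$ and then fix one sufficiently small $\zeta$. We identify $\alpha^a$ with $a$.

*Laws.* Write a word as $(s,j,s')$, where $s,s'$ are its first and last letters and $j\in\{1,\dots,q\}$ encodes the rest. Let $Y$ be uniform. Given $Y$, let the $X_a$ be independent, with
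$$P(X_a=(s,j,s')\mid Y)=\tfrac14p_{a,j}\{1+Y\mu_a(s,j,s')\},\qquad\mu_a(s,j,s')=\omega_as+t_n^\beta u_{a,j}s'.$$
Here $\sum_jp_{a,j}=1$, $u_{a,j}\in\{0,\pm1\}$, and $\mu_a\to0$ uniformly in all our uses.

Then $E(Y\mid X_a)=\mu_a$ and $E(\mu_a\mid Y)=Y\mathcal E_a$, where
$$\mathcal E_a=E\mu_a^2=\omega_a^2+t_n^{2\beta}\sum_jp_{a,j}u_{a,j}^2.$$
If $a_0$ is the best level and $a\ne a_0$, it follows that
$$\Delta(a)=\mathcal E_{a_0}-\mathcal E_a,\qquad D(a)=\mathcal E_{a_0}+\mathcal E_a-2\mathcal E_{a_0}\mathcal E_a.\tag{C.4}$$

Each $\mu_a$ is $\beta$-Hölder with constant 2, and (H5) holds. Suppose that all $p_{a,j}\ge1/(2q)$. A ball of radius $t$ then has mass at least $2^{-\ell}$, where $\ell$ is the least index with $t_\ell\le t$. This gives (H3) with $c_1=1/4$.

The variables $Z_a=(Ys,j,Ys')$ are independent of each other and of $Y$, with
$$P(Z_a=(z,j,z'))=\tfrac14p_{a,j}(1+\omega_az+t_n^\beta u_{a,j}z').$$
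Observing $f$ amounts to observing $Y$ and all the $Z_a$. Finally, for $h<1$ the kernel fit averages $Y$ over the cells defined by a nonempty prefix of $X_a$.

### Proof of Theorem 5

Let $M=\lfloor N^\tau\rfloor$. We describe three priors, each with a scale $\delta\to0$. Unless stated otherwise, $\omega_a=\omega:=2\delta^{\gamma/2}$, $u_{a,j}=0$ and $p_{a,j}=1/q$.

*(i) Random signs.* Let $\delta=t_n^{2\beta}$, with $q$ the least power of two such that $N^2\delta^2/q\le(\log M)/4$. Then $\delta$ has the order of the middle term of (1.1) in the fractal case, and of $r_N$ in the exponential case. Choose $a_0$ uniformly, and give it independent uniform signs $u_{a_0,j}$.

Let $P_1$ be the mixture law of the $N$ copies of $Z_{a_0}$, and $P_0$ the corresponding law at another level. For independent sign vectors $u,u'$,
$$1+\chi^2(P_1,P_0)=E\Big(1+\frac{\delta\sum_ju_ju_j'}{q(1-\omega^2)}\Big)^N\le\exp(N^2\delta^2/q).$$
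The mutual information between $a_0$ and the sample is thus at most $KL(P_1,P_0)\le(\log M)/4$. By Fano's inequality, every selector misses $a_0$ with probability at least $3/4-o(1)$.

*(ii) A larger coefficient.* In the fractal case, keep $q$ as in (i) and let $\delta=(\log M/N)^{1/(2-\gamma)}$. Choose $a_0$ uniformly and set $\omega_{a_0}^2=\omega^2+\delta$. Now
$$KL(P_1,P_0)\le\frac{N(\omega_{a_0}-\omega)^2}{1-\omega^2}\le\frac{N\delta^{2-\gamma}}8=\frac{\log M}8,$$
and the same conclusion follows.

*(iii) Uneven cell probabilities.* This prior is used in the fractal case with $d>4\beta$. Let $J=\lceil2\log N\rceil$, and let $q$ be the least power of two above $1200NJ$. Put $\delta=t_n^{2\beta}\asymp(N\log N)^{-2\beta/d}$. For $0\le l\le J$, define
$$\xi_l=\tfrac1{20}+l^2,\qquad\Lambda_l=\prod_{i\ne l}\frac{\xi_i}{\xi_i-\xi_l}.$$
Lagrange interpolation at zero gives
$$\sum_l\Lambda_l=1,\qquad\sum_l\Lambda_l\xi_l^r=0\quad(1\le r\le J).\tag{C.5}$$
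We have $1\le\Lambda_0\le e^{\pi^2/120}$. For $l\ge1$, the identity
$$\prod_{1\le i\le J,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2(J!)^2}{(J-l)!\,(J+l)!}\le2$$
shows that $|\Lambda_l|\le\Lambda_0/(10l^2)$. Hence $\Lambda:=\sum_l|\Lambda_l|\le4/3$.

Give each $j\le q$ an independent type $l(j)$, with $P(l(j)=l)=|\Lambda_l|/(\Gamma\xi_l)$, where $\Gamma\ge20$ is the normalising constant. Then $\bar\xi:=E\xi_{l(j)}=\Lambda/\Gamma\in[1/20,1/15]$. Take $p_j$ proportional to $\xi_{l(j)}$. Under the prior labelled $\pm$, let $u_j$ be an independent uniform sign if $\pm\Lambda_{l(j)}>0$, and zero otherwise. Since $\xi_l\le2J^2$, Hoeffding's inequality shows that, with probability tending to one,
$$\min_jp_j\ge\frac1{2q},\qquad\sum_jp_ju_j^2=\frac{\Lambda\pm1}{2\Lambda}+o(1).\tag{C.6}$$
Choose $a_0$ uniformly in $\{1,2\}$. Give it prior $+$, and independently give the other of these two levels prior $-$.

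To compare the two mixture laws of the sample from $Z$, let cell $j$ receive a Poisson number of marks $(z,z')$ with mean $\varrho\xi_{l(j)}$, where $\varrho=2N/(q\bar\xi)$. The cells are then independent. With probability tending to one there are at least $N$ observations in total, and the first $N$ in a random ordering have the required law.

Given $r$ marks in a cell, let $M_r^1$ and $M_r^0$ be their laws when $u_j$ is a uniform sign and when $u_j=0$. These laws agree for $r\le1$. On the event of $r$ marks, the difference between the two cell laws is
$$\sum_l\frac{\Lambda_l}{\Gamma\xi_l}e^{-\varrho\xi_l}\frac{(\varrho\xi_l)^r}{r!}\,(M_r^1-M_r^0).$$
Expand the exponential. By (C.5), all terms of total degree $2,\dots,J+1$ in $\varrho$ vanish. Since $2\varrho\xi_J\le160NJ^2/q\le J/e^2$, the total variation distance for one cell is at most
$$\sum_{r\ge J+2}\frac{(2\varrho\xi_J)^r}{r!}\le\sum_{r\ge J+2}e^{-r}\le e^{-J}.$$
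As $qe^{-J}\to0$, every selector misses $a_0$ with probability at least $1/2-o(1)$.

*Checking the conditions.* Use the applicable prior with the largest $\delta$, so that $\delta\asymp\underline r_N$. On (C.6) where relevant, we have $\Delta(a)\ge\delta/2$ for $a\ne a_0$, and all $\mathcal E_a\le5\delta^\gamma$. By (C.4), $D(a)\le20\Delta(a)^\gamma$, which gives (H2).

Choose $h_N$ so that its balls form $\nu\asymp N^\epsilon$ prefix cells. Take $\epsilon>0$ small enough that $\nu=o(q)$ and $\nu=o(N\delta)$. Each cell has mass $1/\nu$ in (i) and (ii). In (iii), Hoeffding's inequality shows that all cells have mass $(1+o(1))/\nu$ with prior probability tending to one. Thus (H4) holds with $F_\theta=2/\nu$. Discarding the exceptional prior events, some law satisfying all the conditions makes the selector miss $a_0$ with probability at least $2/5$.

*The errors.* At $(h_N,a_0)$, the mean of $Y$ in a cell is $\omega_{a_0}s$. The fit is at expected squared $\|\cdot\|_N$-distance at most $\nu/N$ from these means. Hence
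$$e(h_1,\alpha_1)\le\sqrt\delta+o_P(\sqrt\delta)\le(1+o_P(1))\delta^{\gamma/2}.$$
For $a\ne a_0$, let $\Pi_a$ be the empirical projection on functions of the first letter of $X_a$. For every $h<1$, the fit and $Y$ have the same image under $\Pi_a$. The conditional mean of $Y-\mu_{a_0}$ given that letter $s$ is $\omega(1-\mathcal E_{a_0})s$. Hoeffding's inequality therefore gives, uniformly in $a\ne a_0$ and $h<1$,
$$e(h,a)\ge\|\Pi_a(Y-\mu_{a_0})\|_N\ge\omega(1-\mathcal E_{a_0})-O_P\big(\sqrt{L/N}\big)=(2-o_P(1))\delta^{\gamma/2}.$$
These bounds are uniform over the retained laws. With probability at least $1/3$, the selector thus satisfies both $e(\check h,\check\alpha)\ge\frac32e(h_1,\alpha_1)+\frac14\delta^{\gamma/2}$ and $\Delta(\check\alpha)\ge\delta/2$. ∎

### Proof of Proposition 6

Use the fractal construction with $M=2$ and $p_{a,j}=1/q$. Let $\delta=t_n^{2\beta}$, with $q$ the least power of two such that $q/N\ge\delta$. Then $q/N\asymp\delta\asymp N^{-2\beta/(2\beta+d)}$. Take
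$$\mu_1=\sqrt\delta\,s',\qquad\mu_2=\tfrac12\sqrt\delta\,s.$$
Level 1 is best, $\Delta(2)=3\delta/4$ and $D(2)\le5\delta/4$.

Let $H_N$ contain one bandwidth for each prefix length $1,\dots,n$. Let $h_N\in H_N$ have $\nu\asymp\sqrt q$ cells. Conditions (H1)–(H5) hold. With probability tending to one, all cell counts $n_G$ are within a factor two of their means.

*CV selects level 2.* For each prefix partition,
$$\frac{\mathrm{CV}}N=\frac1N\sum_G\Big(\frac{n_G}{n_G-1}\Big)^2\sum_{i\in G}(Y_i-\bar Y_G)^2.$$
This lies between $(1+1/\max n_G)Q(Y)$ and $(1+2/\min n_G)Q(Y)$. Apply Lemma 8 conditionally on the cell labels, with $\varepsilon=Y-E(Y\mid\text{cell})$. Since $Q(Y)=Q(\varepsilon)$, we get $Q(Y)=\|\varepsilon\|_N^2+o_P(\delta)$ uniformly over the $2n$ partitions. There are three cases to compare.

- At level 1 with a proper prefix, $\varepsilon=Y$. Thus $\mathrm{CV}/N\ge1-o_P(\delta)$.
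- At level 1 with the whole word, $\|\varepsilon\|_N^2=1-\delta+O_P(\sqrt{\delta/N})$ and $\max n_G\le N/(2q)$. Thus $\mathrm{CV}/N\ge(1+2\delta)(1-\delta-o_P(\delta))$.
- At $(h_N,2)$, $\|\varepsilon\|_N^2=1-\delta/4+o_P(\delta)$ and $1/\min n_G=o(\delta)$. Thus $\mathrm{CV}/N=1-\delta/4+o_P(\delta)$.

Hence $\alpha_{\rm CV}=2$ with probability tending to one.

*Errors at level 2.* Let $\Pi$ be the empirical projection on functions of $X_2$. Since $E(\mu_1\mid X_2)=\delta\mu_2$,
$$E\|\Pi\mu_1\|_N^2\le\delta^3/4+4q\delta/N=O(\delta^2).$$
Every fit $S$ at level 2 satisfies $S=\Pi S$. Projecting on the first letter gives $\|S\|_N\ge\sqrt\delta/2-O_P(N^{-1/2})$. Since $\|\mu_1\|_N^2=\delta$, uniformly in $h$,
$$e(h,2)^2=\delta-\|\Pi\mu_1\|_N^2+\|S-\Pi\mu_1\|_N^2\ge(5/4-o_P(1))\delta.$$

*Errors at level 1.* At $h_N$ the fit has expected squared norm at most $\nu/N=o(\delta)$. Thus $e(h_N,1)^2=(1+o_P(1))\delta$, which proves the claims about CV.

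The empirical projection of $\mu_1$ on functions of the first $n-1$ letters of $X_1$ has expected squared norm at most $2q\delta/N$. All proper prefixes therefore give $e(h,1)^2\ge(1-o_P(1))\delta$. For the whole word, (C.3) with $F_\theta=1/(4q)$ gives $e(h,1)^2\ge c\delta$. Hence $Err(h_1,\alpha_1)\asymp N\delta$ with probability tending to one. Since $r_N=o(\delta)$, Theorem 1 proves the last assertion. ∎
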